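# Iterated Narrow Networks under Smooth Model Error: Robust Undecidability and a Threshold at Lipschitz Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an iterated ReLU network with an additive model error, $x_{t+1}=N(x_t)+h(x_t)$, where $h$ is unknown, fixed in time and small in the $C^s$ norm. The dimension, range and Lipschitz constant of $N$ are bounded by constants. We ask how hard it is to distinguish a network that reaches a target box from one that avoids it under every such error. For noise, this is a classical decidable problem. For model error, the answer changes at $s=1$. First, for every $s>1$ and a constant tolerance, the problem is NP-complete for a unary time bound, NEXP-complete for a binary bound, and RE-complete without one. This holds for a fixed architecture in dimension 8, so robustness to smooth errors does not imply decidability. Second, for every $s<1$ all three problems are in P. Third, at $s=1$ it is NEXP-hard to approximate the safety margin within any constant factor. The lower bounds use networks that measure the error in their own dynamics, in registers that are subject to that error.

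## 1 Introduction

Our object is a ReLU network $N$ of constant width, iterated on a bounded state space in the presence of a model error:
$$x_{t+1}=N(x_t)+h(x_t),\qquad x_0\in \mathrm{Init}.$$
The function $h$ may act on every coordinate and depend on every coordinate. It represents, for instance, the unmodelled part of a plant controlled by a network. The system is safe if no trajectory enters a given region $\mathrm{Acc}$.

Bournez, Cohen and Wurm [BCW26] treat the case $h=0$. They show that reachability at width 4 is NP-, NEXP- or RE-complete according to the time bound. Their key device is a coordinate that certifies the validity of the *input*. They also argue that the two upper levels require exact dynamics, because tape shifts amplify errors. This suggests a question: can a network certify its own *dynamics*? If it can, safe instances remain safe under all small model errors, and a safety margin does not make verification easier.

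**The threshold.** The answer depends on the smoothness $s$ of the error. Below $s=1$, a model error is essentially as powerful as noise, and a finite grid decides the problem. Above $s=1$, the entire spectrum of [BCW26] survives a tolerance that depends neither on the simulated machine nor on its running time. Tractability is already lost at $s=1$.

**How a network measures its own error.** If $N$ writes zero in a coordinate, the next state displays one component of $h$ there. The difficulty is to remember this measurement, since $h$ also corrupts the memory. We keep a *meter* that is much larger than the error and can fall only by a bounded factor per step. The error is then too small to falsify the meter, and new measurements arrive before the meter has fallen far.

Meanwhile the state contracts toward the origin. There a $C^s$ function with $s>1$ is nearly affine, so finitely many measurements control it. A ReLU network without biases, by contrast, is equally nonlinear at every scale and can keep computing.

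**Four theorems.** Section 2 gives the precise statements.

**(Th. 1) Simulation that is sound under smooth errors.** For $s>1$, a network simulates any Turing machine in linear time, and no $C^s$-small error causes a false acceptance.

**(Th. 2) Robust verification spectrum.** For $s>1$, robust reachability is NP-, NEXP- or RE-complete according to the time bound.

**(Th. 3) Collapse for Hölder errors.** For $s<1$, it is in P for all three time bounds.

**(Th. 4) Hardness at the threshold.** For $s=1$, approximating the safety margin is NP-complete for a unary bound and NEXP-complete for a binary bound.

**Positioning.** The principle that robustness implies decidability on bounded domains goes back to Fränzle [Frä99] and Asarin and Bouajjani [AB01]. Blanc and Bournez [BB23] made it quantitative, and Blanc [Bla26] proved PSPACE-completeness. In those works the error is chosen afresh at each step. Theorem 3 is a small extension of their grid argument, while Theorems 2 and 4 show where it stops applying.

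| | error | state space | reachability |
|---|---|---|---|
| [BCW26] | none | bounded | NP-c. / NEXP-c. / RE-c. |
| [AB01, BB23, Bla26] | noise | bounded | decidable when robust |
| [GCB08, GZ23] | perturbed dynamics | unbounded | undecidable |
| **Th. 3** | $C^s$, $s<1$ | bounded | P / P / P |
| **Th. 4** | Lipschitz | bounded | NP-c. / NEXP-c. / NEXP-hard |
| **Th. 2** | $C^s$, $s>1$ | bounded | NP-c. / NEXP-c. / RE-c. |

*Table 1. Triples refer to unary, binary and absent time bounds.*

The robust simulations of [GCB08, GZ23] store configurations as unbounded integers. Cotler and Rezchikov [CR24] work on a compact space, with a tolerance that shrinks with the configuration. The hardness results of [Sol26, Wur26] concern perturbed parameters of feedforward networks. To our knowledge, Theorem 2 is the first undecidability result on a bounded state space whose safe instances stay safe on a whole $C^s$ neighborhood of the map.

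Turning noisy trajectories into trajectories of a nearby map is the subject of the closing and connecting lemmas [Pug67, BC04]. These give $C^1$-small perturbations for diffeomorphisms, and do not cover ReLU networks. We borrow two ideas from other settings. Simulating a machine at a shrinking scale appears in undecidability proofs for stability [BBKT01]. Reading an offset from a channel that should be zero is the auto-zeroing of analog circuits [ET96].

## 2 Model, problems, and main theorems

### 2.1 Networks, model errors, and verification

We write $|\cdot|$ for the maximum norm, $\operatorname{dist}$ for its distance and $\|\cdot\|$ for its operator norm. A CPAM is a continuous piecewise-affine map with finitely many pieces and rational coefficients. Every CPAM is computed by a ReLU network [ABMM18].

Let $h:\mathbb R^d\to\mathbb R^d$. For $0<s\le1$, the norm $\|h\|_s$ is the least $\varepsilon$ such that, for all $x,y$,
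$$|h(x)|\le\varepsilon,\qquad |h(x)-h(y)|\le\varepsilon|x-y|^s .$$
For $1<s\le2$, we require $h$ to be differentiable, and $\|h\|_s$ is the least $\varepsilon$ such that
$$|h(x)|\le\varepsilon,\qquad\|Dh(x)\|\le\varepsilon,\qquad\|Dh(x)-Dh(y)\|\le\varepsilon|x-y|^{s-1}.$$
In the second case,
$$|h(x)-h(0)-Dh(0)x|\le\|h\|_s\,|x|^s. \tag{1}$$

A map *reaches* $\mathrm{Acc}$ within $T$ iterations if some trajectory from $\mathrm{Init}$ is in $\mathrm{Acc}$ at a time $t\le T$.

**Definition (robust reachability).** Fix $d,L,s$ and rationals $0\le\delta<\varepsilon\le1$. An instance of the promise problem $\mathrm{Reach}_s(\delta,\varepsilon)$ consists of a rational $L$-Lipschitz ReLU network $N:\mathbb R^d\to[-L,L]^d$, closed rational boxes $\mathrm{Init},\mathrm{Acc}\subseteq[-L,L]^d$, and a time bound $T$ that is unary, binary or infinite. The answer is

- YES if $N+h$ reaches $\mathrm{Acc}$ within $T$ iterations for some $h$ with $\|h\|_s\le\delta$;
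- NO if this holds for no $h$ with $\|h\|_s\le\varepsilon$.

The *safety margin* is the infimum of $\|h\|_s$ over the errors that make $\mathrm{Acc}$ reachable. The case $\delta=0$ is the easiest one: the verifier only has to separate unsafe networks from robustly safe ones.

### 2.2 Smooth errors

**Theorem 1 (simulation that is sound under smooth errors).** For each $1<s\le2$ there is $\varepsilon_s>0$ with the following property. For every nondeterministic Turing machine $M$ there are constants $L,C_M$, boxes $\mathrm{Init},\mathrm{Acc}\subset\mathbb R^8$ with nonempty interiors, and $L$-Lipschitz networks
$$N_\vartheta:\mathbb R^8\to[-L,L]^8,\qquad\vartheta\in[0,1].$$
They have a common architecture, and each parameter is either a fixed rational or $\vartheta$. From a word $w$ one computes in polynomial time a rational $\vartheta$ such that:

1. *(Completeness.)* If $M$ accepts $w$ in $\nu\ge1$ steps, then $N_\vartheta$ reaches $\mathrm{Acc}$ within $C_M\nu$ iterations.
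2. *(Soundness.)* If $\|h\|_s\le\varepsilon_s$ and $N_\vartheta+h$ reaches $\mathrm{Acc}$ within $T$ iterations, then $M$ accepts $w$ within $T$ steps.

**Theorem 2 (robust verification spectrum).** For $1<s\le2$, $d=8$ and a sufficiently large constant $L$, the problem $\mathrm{Reach}_s(0,\varepsilon_s)$ is NP-complete for unary $T$, NEXP-complete for binary $T$, and RE-complete for $T=\infty$.

*Remark (smoother errors).* The hardness persists for every class of errors that contains $0$ and lies in the ball $\|h\|_s\le\varepsilon_s$. This includes small balls in $C^k$ for every $k\ge2$.

*Remark (the guarantee is one-sided).* An error may prevent the network from completing its computation. Theorem 1 excludes false acceptance, which is what a safety margin measures.

### 2.3 Hölder and Lipschitz errors

**Theorem 3 (collapse for Hölder errors).** For all $d,L$, $0<s<1$ and $0<\varepsilon\le1$, there is $\delta>0$ such that $\mathrm{Reach}_s(\delta,\varepsilon)$ is in P for all three time bounds. Hence so is $\mathrm{Reach}_s(0,\varepsilon)$.

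**Theorem 4 (hardness at the threshold).** There are $L$ and $\varepsilon_1>0$ such that, for $d=7$ and every rational $0<\delta<\varepsilon_1$, the problem $\mathrm{Reach}_1(\delta,\varepsilon_1)$ is NP-complete for unary $T$, NEXP-complete for binary $T$, and NEXP-hard for $T=\infty$. The hardness holds at a width bounded by an absolute constant.

## 3 Proof of Theorem 1

The construction has three stages. Stage 1 adds a certified error bound to a standard simulation. Stage 2 runs it at a shrinking scale and adds the meter. Stage 3 changes coordinates at each iteration, so that the meter observes all of $h$.

### 3.1 The construction

**Stage 1: a simulation with an error bound.** We may assume that $M$ has one tape, that its halting states are absorbing, and that it chooses between two transition functions at each step.

We use the usual Cantor encoding [KCG94, SS95]. Each half-tape is a number in base $2|\Sigma|$ with even digits, where $\Sigma$ is the tape alphabet and the blank is $0$. A configuration is a point of $[0,1]^3$ giving the state and the two half-tapes. The initial state has code $0$, the accepting state has code $1$, and all other states have codes at most $1/2$. The initial configuration on $w$ is then $(0,0,\vartheta)$, which defines $\vartheta$.

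The state and the two leading digits determine one of finitely many disjoint closed boxes, and each transition is affine on each box. The two transition functions therefore extend to CPAMs $G_0,G_1:\mathbb R^3\to[0,1]^3$. Let $\Lambda$ be an integer Lipschitz constant for both. Let $G_2\equiv(0,0,\vartheta)$ be the reset map.

A seed $\xi$ selects among these three maps. For $i=0,1,2$, put $I_i=[2i/6,(2i+1)/6]$. Choose CPAMs $\operatorname{sh},\chi_0,\chi_1,\chi_2:\mathbb R\to[0,1]$ such that on $I_i$ we have $\operatorname{sh}(\xi)=6\xi-2i$, $\chi_i=1$, and $\chi_j=0$ for $j\ne i$. With coordinatewise maxima and minima, set
$$\Gamma(a,\xi)=\max_i\min\{G_i(a),\chi_i(\xi)\}.$$
Thus $\Gamma=G_i$ when $\xi\in I_i$. The error bound is updated by
$$\Psi(a,\xi,E)=\min\bigl\{\,|\Gamma-G_2|,\ \ \Lambda E+|\Gamma-G_0(a)|,\ \ \Lambda E+|\Gamma-G_1(a)|\,\bigr\},$$
where $\Gamma=\Gamma(a,\xi)$. For $E\ge0$ we have $0\le\Psi\le1$.

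Let $\mathcal R_t$ be the set of encoded configurations that $M$ can reach on $w$ within $t$ steps. The set $\mathcal R_{t+1}$ contains $G_2$, $G_0(\mathcal R_t)$ and $G_1(\mathcal R_t)$. The triangle inequality therefore gives, for *every* $\xi$,
$$\operatorname{dist}(a,\mathcal R_t)\le E\quad\Longrightarrow\quad\operatorname{dist}\bigl(\Gamma(a,\xi),\mathcal R_{t+1}\bigr)\le\Psi(a,\xi,E). \tag{2}$$

**Stage 2: the scale and the meter.** The *logical state* is
$$z=(r,p,E,b,\xi,o)\in\mathbb R^8,\qquad b\in\mathbb R^3.$$
Here $r$ is the scale and $p$ is the meter. The registers $E,b,\xi$ hold the error bound, configuration and seed, each multiplied by $r$. The register $o$ is an empty channel.

Since $s>1$, we can fix a rational $0<\lambda\le1/4$ with
$$(1.1\lambda)^s\le0.45\lambda. \tag{3}$$
Let $A\ge1$ be an integer to be chosen later. For $r>0$, define $\Phi(z)=z^+$ by
$$
\begin{aligned}
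p^+&=\max\{\lambda p/2,\ A|o|\}, & b^+&=\lambda r\,\Gamma(b/r,\xi/r),\\
r^+&=\max\{\lambda r,\ p^+\}, & \xi^+&=\lambda r\operatorname{sh}(\xi/r),\\
o^+&=0, & E^+&=\lambda r\,\Psi(b/r,\xi/r,E/r)+2p^+ .
\end{aligned}
$$
The acceptance signal is $\sigma(z)=\operatorname{ReLU}(b_1-E-r/2)$.

**Stage 3: the frames.** Let $\mathcal C=\{z\ne0:|z|\le4r\}$ and $\mathcal C'=\{z\ne0:|z|\le5r\}$. The physical state at time $t$ will be $F_tz_t$, for a periodic sequence of matrices $F_t$.

**Lemma 1 (frames).** There are a rational $\kappa>0$ and invertible rational matrices $F_j$ ($j\in\mathbb Z/256$) and $F_*$ with these properties.

1. The 257 images of $\mathcal C'$ are pairwise disjoint. Each of the matrices $F$ satisfies $r/2\le|Fz|\le2r$ on $\mathcal C'$, and $F_0$ is diagonal.
2. For all $i,k\in\{1,\dots,8\}$ and each sign $\pm$, there is an index $j$ such that
$$\pm x_k>2\sum_{l\ne k}|x_l|\quad\text{for all }x\in F_j\mathcal C,$$
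and the $o$-coordinate of $F_{j+1}^{-1}y$ equals $y_i/\kappa$ for all $y$.

*Proof.* Assign the 128 triples $(i,k,\pm)$ to the even indices, with $(1,1,+)$ at index $0$. Choose pairwise distinct rational vectors $u_j,u_*$ of norm 1 as follows. For even $j$, take $u_j$ in the open cone specified by its triple, with $u_0=(1,0,\dots,0)$. Take $u_{j+1}$ in the hyperplane $x_i=0$.

Complete each of these vectors to a rational basis, using the standard basis for $u_0$. For $u_{j+1}$, take the first seven basis vectors in $x_i=0$, and take the $i$-th standard vector last. The matrix associated with a basis $(u,f_2,\dots,f_8)$ has columns $u,\kappa f_2,\dots,\kappa f_8$. As $\kappa\to0$, its image of $\mathcal C'\cap\{r=1\}$ shrinks to $u$. All the properties hold for small $\kappa$. ∎

We call the index $j$ in part 2 the *probe* for $(i,k,\pm)$. Fix an integer $B$ so large that, whenever $|y|\le2$ and $\beta\ge B/4$, the vector $F_*^{-1}(y+\beta u_*)$ lies in $\mathcal C$ and has $r$-coordinate at least 1. The network $N=N_\vartheta$ satisfies, for $z\in\mathcal C$,
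$$
\begin{aligned}
N(F_jz)&=F_{j+1}\Phi(z)+B\sigma(z)u_* &&\text{if } r\le1,\\
N(F_*z)&=\min\{2r,1\}\,u_* .
\end{aligned} \tag{4}
$$
Appendix A builds such a network, with the uniformity in $\vartheta$ that the theorem requires.

Let $\mathrm{Acc}$ be a small box around $u_*$ inside $F_*\mathcal C$. Let $\mathrm{Init}$ be the image under $F_0$ of the box
$$r,p\in[\tfrac12,1],\quad E\in[1,2],\quad b\in[0,\tfrac12]^3,\quad\xi\in[0,1],\quad o\in[0,\tfrac1{2A}].$$

### 3.2 Soundness

Suppose that $M$ does not accept $w$ within $T$ steps. Let $(x_t)$ be a trajectory of $N+h$ from $\mathrm{Init}$, with $\|h\|_s\le\varepsilon$. Put
$$z_t=F_t^{-1}x_t,\qquad\eta_t=F_{t+1}^{-1}h(x_t).$$
We prove the following four statements for all $t\le T$:

- (a) $z_t\in\mathcal C$, $r_t\le1$, $p_t\le1$ and $A|o_t|\le1/2$;
- (b) $p_t\ge r_t^s/2$;
- (c) $\operatorname{dist}(b_t,r_t\mathcal R_t)\le E_t$;
- (d) $|\eta_t|\le\lambda p_t/20$.

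Statement (d) says that the meter dominates the error. Statements (a)–(c) hold at $t=0$ by the choice of $\mathrm{Init}$. We assume throughout that $A\varepsilon\max_j\|F_j^{-1}\|\le1/2$.

**Lemma 2 (one step).** If (a)–(d) hold at a time $t\le T$, then $z_{t+1}=\Phi(z_t)+\eta_t$, and (a)–(c) hold at $t+1$. Moreover, with $z^+=\Phi(z_t)$,
$$0.9p^+\le p_{t+1}\le1.1p^+,\qquad0.9r^+\le r_{t+1}\le1.1r^+. \tag{5}$$

*Proof.* Every point of $\mathcal R_t$ has first coordinate at most $1/2$. Thus (c) gives $\sigma(z_t)=0$, and (4) gives $z_{t+1}=z^++\eta_t$. By (d), $|\eta_t|\le p^+/10\le r^+/10$, which proves (5).

For (a), note that $p^+,r^+\le1/2$ and $|z^+|\le3r^+$. Hence $|z_{t+1}|\le3.1r^+\le4r_{t+1}$. Also $A|o_{t+1}|\le A|\eta_t|\le1/2$.

For (b), suppose first that $r^+=p^+$. Then $p_{t+1}\ge\frac9{11}r_{t+1}\ge r_{t+1}^s/2$. Otherwise $r^+=\lambda r_t$, and (3) gives
$$r_{t+1}^s\le0.45\lambda\,r_t^s\le0.9\lambda\,p_t\le2p_{t+1}.$$

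For (c), implication (2) provides $a'\in\mathcal R_{t+1}$ with $|b^+-\lambda r_ta'|\le E^+-2p^+$. We have $|a'|\le1$ and $|r_{t+1}-\lambda r_t|\le1.1p^+$. Therefore
$$|b_{t+1}-r_{t+1}a'|\le E^+-2p^++0.1p^++1.1p^+\le E^+-0.1p^+\le E_{t+1}.\qquad∎$$

**Lemma 3 (the meter dominates the error).** There is a constant $C_0$, depending only on $s$ and the frames, with the following property. If $t\le T$, statements (a)–(c) hold up to time $t$, and (d) holds before time $t$, then
$$|\eta_t|\le C_0\,(1/A+\varepsilon)\,p_t .$$

*Proof.* In this proof, $C$ denotes constants that depend only on $s$ and the frames. Put $\beta=(1/A+\varepsilon)p_t$. By (5), for every $\tau<t$,
$$p_{\tau+1}\ge0.45\lambda\,p_\tau,\qquad r_{\tau+1}\ge0.9\lambda\,r_\tau,\qquad p_{\tau+1}\ge0.9A|o_\tau|. \tag{6}$$
If $t\le256$, then $p_t\ge1/C$, and the claim follows from $|h|\le\varepsilon$. Assume now that $t\ge257$. Write $c=h(0)$ and $H=Dh(0)$.

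*The remainder.* For $t-257\le\tau\le t$, (6) gives $r_\tau\le Cr_t$. By (1) and (b),
$$|h(x_\tau)-c-Hx_\tau|\le\varepsilon(2r_\tau)^s\le C\varepsilon p_t\le C\beta. \tag{7}$$

*The measurements.* The window $W=\{t-257,\dots,t-2\}$ meets every residue modulo 256. Let $\tau\in W$ be the probe for $(i,k,\pm)$. Since $\Phi$ writes zero in the empty channel, $o_{\tau+1}=h_i(x_\tau)/\kappa$. By (6),
$$|o_{\tau+1}|\le p_{\tau+2}/(0.9A)\le Cp_t/A .$$
Together with (7), this gives
$$|c_i+(Hx_\tau)_i|\le C\beta. \tag{8}$$

*The affine part.* Fix $i$, and choose $k$ maximizing $|H_{ik}|$. By Lemma 1, the values of $(Hx_\tau)_i$ at the two probes $(i,k,\pm)$ have opposite signs, or both vanish. Each has modulus at least $|H_{ik}|\,|x_\tau|/2\ge|H_{ik}|\,r_\tau/4$. At one of the two probes there is therefore no cancellation in (8), and so $|c_i|+|H_{ik}|\,r_\tau/4\le C\beta$. As $i$ was arbitrary,
$$|c|\le C\beta,\qquad\|H\|\min_{\tau\in W}r_\tau\le C\beta. \tag{9}$$

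*The current point.* The scale decreases at every step where $r^+=\lambda r$. If all steps from $t-257$ to $t-1$ are of this kind, then $r_t\le\min_Wr_\tau$, and (9) gives $|Hx_t|\le C\beta$. Otherwise, let $\tau$ be the last of these steps at which $r^+=p^+$. By (5) and (6),
$$r_t\le r_{\tau+1}\le\tfrac{11}9p_{\tau+1}\le Cp_t,$$
so that $|Hx_t|\le2\varepsilon r_t\le C\beta$. In both cases, (7) and (9) give $|h(x_t)|\le C\beta$, and the lemma follows. ∎

Choose $A\ge40C_0/\lambda$. Then choose a rational $\varepsilon_s=\varepsilon\le1/A$ that satisfies the standing assumption. Neither choice depends on $M$. Lemma 3 now yields (d), so the two lemmas establish (a)–(d) by induction. In particular, for every $t\le T$ the point $x_t$ lies in $F_t\mathcal C$, which is disjoint from $\mathrm{Acc}$. This proves soundness.

### 3.3 Completeness

Let $h=0$, and take a run of $M$ that first accepts at step $\nu$. Put $n=3+\lceil\nu\log_2(\Lambda+1)\rceil$. Let $i_0,i_1,\dots$ consist of $n$ resets, then the $\nu$ choices of the run, then zeros. Start from
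$$r=p=E=1,\qquad b=0,\qquad o=0,\qquad\xi=\sum_{t\ge0}2i_t\,6^{-t-1}.$$
Up to time $n+\nu$ we have $r_t=\lambda^t$ and $p_t=(\lambda/2)^t$. The point $b_t/r_t$ encodes the initial configuration for $1\le t\le n$, and then follows the run. The signal $\sigma$ vanishes before time $n+\nu$.

The relative bound $\bar E_t=E_t/r_t$ satisfies $\bar E_n=2^{1-n}$, and afterwards $\bar E_{t+1}\le\Lambda\bar E_t+2^{-n}$. Hence
$$\bar E_{n+\nu}\le2^{1-n}(\Lambda+1)^\nu\le1/4 .$$
It follows that $\sigma\ge r/4$ at time $n+\nu$. By the choice of $B$, the next state lies in $F_*\mathcal C$ and has scale at least $\lambda^{n+\nu}$. After $O(n+\nu)$ doublings it equals $u_*\in\mathrm{Acc}$. The total time is $O(\nu)$, which completes the proof of Theorem 1. ∎

## 4 The verification spectrum on either side of the threshold

### 4.1 Proof of Theorem 2

**Hardness.** Apply Theorem 1 to three fixed machines, for an NP-complete, a NEXP-complete and an RE-complete language. In the first two cases, take $T$ to be $C_M$ times the time bound of the machine. It has polynomial length in unary and in binary, respectively. Words in the language give YES instances by completeness. All other words give NO instances by soundness.

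**Membership.** Under the promise, it suffices to decide whether $N$ itself reaches $\mathrm{Acc}$. As in [BCW26], guess $t\le T$ and the activation pattern of $t$ iterations. What remains is a linear program of size polynomial in $t$ and the instance. This gives all three upper bounds. ∎

### 4.2 Proof of Theorem 3

A *$\gamma$-pseudo-orbit* is a sequence with $|x_{t+1}-N(x_t)|\le\gamma$. We use McShane's theorem [McS34]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. We apply it coordinatewise to the metric $|x-y|^s$, and truncate to preserve the bound on the values.

**Lemma 4 (loop erasure).** Let $\gamma\le1$ and $s<1$. If a $\gamma$-pseudo-orbit $x_0,\dots,x_n$ leads from $\mathrm{Init}$ to $\mathrm{Acc}$, then $N+h$ reaches $\mathrm{Acc}$ within $n$ iterations for some $h$ with $\|h\|_s\le2(L+1)\gamma^{1-s}$.

*Proof.* Put $t_0=0$. While $t_i<n$, let $\tau$ be the last index below $n$ with $|x_\tau-x_{t_i}|\le\gamma$, and put $t_{i+1}=\tau+1$. The points $x_{t_i}$ with $t_i<n$ are pairwise more than $\gamma$ apart. Set $h(x_{t_i})=x_{t_{i+1}}-N(x_{t_i})$. These values have norm at most $(L+1)\gamma$, so their Hölder constant is at most $2(L+1)\gamma^{1-s}$. Now extend $h$. ∎

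Fix a rational $0<\gamma\le1$ with $2(L+1)\gamma^{1-s}\le\varepsilon$, and put $\delta=\gamma/(L+2)$. Accept at once if the two boxes intersect. Otherwise, take rational $\delta$-nets of $\mathrm{Init}$, of $\mathrm{Acc}$ and of $[-L-1,L+1]^d$. Join $x$ to $y$ when $|y-N(x)|\le\gamma$. Accept if a path of length at most $T$ leads from the first net to the second.

In a YES instance, rounding a trajectory to the nets gives such a path. In a NO instance, Lemma 4 excludes one. The graph has constant size and is computed in polynomial time. ∎

## 5 Lipschitz errors: proof of Theorem 4

A Lipschitz error need not be nearly affine at small scales, so Lemma 3 is not available. We use depth to test the error separately at each scale and location. The witness is now supplied by $h$ itself, and the Lipschitz bound forces repeated queries to receive the same answer.

**Membership.** Put $e_t=x_{t+1}-N(x_t)$. By McShane's theorem, a finite sequence $(x_t)$ is a trajectory of some $N+h$ with $\|h\|_1\le\delta$ exactly when
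$$|e_t|\le\delta,\qquad|e_t-e_\tau|\le\delta|x_t-x_\tau|\qquad\text{for all }t,\tau.$$
Guess the length, the activation patterns and, for each pair, the signed coordinate attaining $|x_t-x_\tau|$. The conditions, including those at the endpoints, then form a linear program. This gives membership in NP and NEXP, respectively.

### 5.1 The construction

We reduce from bounded tiling (see [vEB97]). For a suitable fixed set of Wang tiles $\{1,\dots,k\}$, consider this problem: given a word $w$ of tiles and $K\ge\max\{2,|w|\}$, can the $K\times K$ square be tiled with a first row that starts with $w$? It is NP-complete for $K$ in unary and NEXP-complete for $K$ in binary.

**A walker.** Put $n=\lceil\log_2K\rceil$ and $n'=n+\lceil\log_2(k/\delta)\rceil$. A configuration $c=(x,\ell,q)$ has a level $0\le\ell\le n'$, a scale $r_c=2^{-\ell}$, a position $x\in r_c\mathbb Z^2$, and a state $q\in\{1,\dots,Q\}$. The cells of the square are the positions $2^{-n}\{0,\dots,K-1\}^2$.

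In one move, the walker updates its state and may either change level by one or, at level $n$, step to an adjacent cell. It sees whether its level is $0$, $n$ or $n'$. At level $n$ it also sees the borders of the square and the tile that $w$ prescribes for its column, if any. At level $n'$ it reads a tile.

The walker starts in a configuration $c_0$ at the origin on level $0$, and descends to level $n$. It checks the first row and every pair of adjacent cells. Whenever it needs a tile, it descends to level $n'$ and immediately climbs back. If a check fails, it idles forever. Otherwise it returns to an accepting configuration $c_F$ at the origin on level $0$.

The number $Q$ is an absolute constant. We give each state a parity that flips at every move. Let $T=O(K^2(n'-n)+n)$ bound the length of an accepting run.

**The network.** The state is $X=(u,\omega,v_0,v_1)\in\mathbb R^4\times\mathbb R\times\mathbb R^2$, and $y$ denotes the third coordinate of $u$. For $c=(x,\ell,q)$, put
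$$P_c=(x,r_c,qr_c),\qquad S_c=\{P_c\}\times r_c\Omega_\ell\times\{(0,0)\},$$
where $\Omega_\ell=[0,k]$ for $\ell<n'$ and $\Omega_{n'}=\{1,\dots,k\}$. Distinct configurations satisfy
$$|P_c-P_{c'}|\ge\max\{r_c,r_{c'}\}/2. \tag{10}$$
The closed $r_c/10$-neighborhoods $U_c$ of the sets $S_c$ are therefore disjoint. At level $n'$, the tile read at $X\in U_c$ is the integer nearest to $\omega/r_c$.

Let $D(X)$ be the distance from $X$ to $\bigcup_cS_c$. Let $D_j(X)$ be its distance to the union of the sets $U_c$ of parity $j$. For an integer $A$ chosen below, the network maps $X$ to
$$u^+=\operatorname{clamp}(u+V(X)),\qquad\omega^+=0,\qquad v_j^+=\min\{1,\ AD(X),\ 2AD_j(X)\}.$$
The clamp is onto a fixed cube that contains a neighborhood of radius 1 of every $P_c$ that the walker can visit. The displacement $V$ has three properties:

- on $U_c$, the point $u+V(X)$ is exactly the point $P$ of the next configuration;
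- $|V(X)|\le C|y|$;
- $V$ is $C$-Lipschitz.

In this section, $C$ denotes constants that depend only on the tile set. Appendix B constructs $V$ and realizes the whole map at constant width and polynomial size.

The coordinates $v_0,v_1$ act as an alarm. On a set $U_c$ of parity $j$ we have $v_j^+=0$, so each of them is an empty channel at every other step. Nevertheless,
$$\max\{v_0^+,v_1^+\}=\min\{1,AD(X)\}. \tag{11}$$
To see this, let $S_c$ be nearest to $X$, and let $c'$ have the other parity $j$. By (10), $\operatorname{dist}(X,S_{c'})\ge\max\{D,r_{c'}/4\}$. Hence $\operatorname{dist}(X,U_{c'})\ge D/2$, and so $2D_j\ge D$.

Let $\mathrm{Init}=U_{c_0}$. Let $\mathrm{Acc}$ be the closed $1/(4R)$-neighborhood of $S_{c_F}$, for an integer $R\ge3$ chosen below. Both sets are boxes.

### 5.2 Correctness

**YES instances.** Extend a valid tiling to a $k2^n$-Lipschitz function $g:\mathbb R^2\to[1,k]$. Let $h$ add $2^{-n'}g(u_1,u_2)$ to $\omega$ and leave the other coordinates unchanged. Then $\|h\|_1\le\delta$. A trajectory started in $S_{c_0}$ remains in the sets $S_c$, reads this tiling, and reaches $S_{c_F}$ within $T$ iterations.

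**NO instances.** Let $\|h\|_1\le\varepsilon_1$, where $\varepsilon_1\le1/(A+1)$ is sufficiently small. Consider a trajectory $(X_t)$ from $\mathrm{Init}$, and put $e_t=h(X_t)$ and $e_{-1}=0$. Call $t$ *regular* if $X_\tau\in U_{c_\tau}$ for all $\tau\le t$, where $(c_\tau)$ is the run of the walker on the tiles read. Write $r_t$ for the scale of $c_t$. At a regular time $t\ge1$,
$$|e_t-e_{t-1}|\le\varepsilon_1|X_t-X_{t-1}|\le C\varepsilon_1r_t. \tag{12}$$

**Lemma 5 (the alarm is irreversible).** For suitable absolute constants $R,A,\varepsilon_1$, the trajectory can be in $\mathrm{Acc}$ only at a regular time.

*Proof.* Put $\Delta_t=D(X_t)$ and $\mu_t=\max\{|y_t|,|\omega_t|,|e_{t-1}|,|e_t|\}$. Let $\alpha_t$ be the larger modulus of the two alarm coordinates of $X_t$, so that $\alpha_t\le\Delta_t$.

The point $u_t$ lies within $|e_{t-1}|$ of the clamping cube. Hence $|X_{t+1}-X_t|\le C\mu_t+(A+1)\Delta_t$. The Lipschitz bound on $h$ and (11) now give, at all times,
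$$\mu_{t+1}\le C_1\mu_t+\Delta_t,\qquad\Delta_{t+1}\ge\alpha_{t+1}\ge\min\{1,A\Delta_t\}-|e_t|, \tag{13}$$
where the integer $C_1$ does not depend on $A$.

Suppose that $t$ is regular and $t+1$ is not. We first bound the errors. For $t\ge2$, consider $e_{t-1}=X_t-N(X_{t-1})$. Its $u$-part is at most $r_t/10$, and its $\omega$-part is at most $Cr_t$. Its $v_j$-part is at most $r_t/10$, where $j$ is the parity of $c_{t-1}$. The same argument for $e_{t-2}$ covers the other parity. By (12), we obtain $\mu_t\le Cr_t$, and the $u$-part of $e_t$ is at most $r_t/5\le2r_{t+1}/5$. For $t<2$, these two conclusions follow from $|h|\le\varepsilon_1$.

By (10), the point $X_{t+1}$ is thus at distance at least $r_{t+1}/10$ from every $S_c$ with $c\ne c_{t+1}$. It also lies outside $U_{c_{t+1}}$, so $\Delta_{t+1}\ge r_{t+1}/10$. On the other hand, (13) gives $\mu_{t+1}\le Cr_t$. Therefore $\mu_{t+1}\le R\Delta_{t+1}$, for a constant $R\ge3$ that does not depend on $A$.

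Take $A=R+C_1+1$. We claim that the condition
$$\mu_\tau\le R\Delta_\tau\quad\text{or}\quad\alpha_\tau\ge1/2 \tag{14}$$
passes from $\tau$ to $\tau+1$. If $A\Delta_\tau\ge1$, which covers the second alternative, then $\alpha_{\tau+1}\ge1-\varepsilon_1\ge1/2$. Otherwise the first alternative holds, and (13) gives
$$\Delta_{\tau+1}\ge(C_1+1)\Delta_\tau,\qquad\mu_{\tau+1}\le(C_1R+1)\Delta_\tau\le R\Delta_{\tau+1}.$$
So (14) holds from time $t+1$ onward. It fails in $\mathrm{Acc}$, where $\mu\ge1/2$ and $\alpha\le\Delta\le1/(4R)$. ∎

Suppose now that the trajectory enters $\mathrm{Acc}\subseteq U_{c_F}$ at any time. By Lemma 5, the walker has accepted.

Consider two readings of the same cell, at times $t$ and $\tau$. The points $X_{t-1}$ and $X_{\tau-1}$ both lie over that cell at level $n'-1$, so they are within $C2^{-n'}$ of each other. Since $N$ writes zero in $\omega$,
$$|\omega_t-\omega_\tau|\le C\varepsilon_12^{-n'}.$$
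For small $\varepsilon_1$, the two readings give the same tile. The readings therefore define one tiling, and it passes every check. Thus a negative tiling instance gives a NO instance for every time bound. This proves Theorem 4. ∎

## 6 Discussion and open problems

**What the results show.** A network can certify its own dynamics against any error that is smoother than Lipschitz. The three levels of hardness in [BCW26] then persist with a constant safety margin. On the Hölder scale, approximating that margin becomes intractable exactly at $s=1$. Our widths are constant but larger than 4, and the tolerances are very small. We have optimized neither.

**Consequences for verifiers.** Treating a smooth model error as noise can lose the entire margin. In a safe instance of Theorem 1, the unperturbed trajectories tend to the origin. Arbitrarily small noise can move them onto the ray through $u_*$, from which they reach $\mathrm{Acc}$. These systems are safe on a fixed $C^s$ ball, yet they have no inductive invariant that is mapped into itself with positive slack. Theorem 2 shows that no other effective proof method covers all robustly safe networks either.

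**Open problems.**

**(i) Decidability at the threshold.** We do not know whether $\mathrm{Reach}_1(\delta,\varepsilon)$ is decidable for $T=\infty$. Our lower bound at $s=1$ also requires $\delta>0$.

**(ii) Two-sided robustness.** Does undecidability persist if a YES instance must reach $\mathrm{Acc}$ under every small smooth error?

**(iii) Smooth activations.** Theorem 1 uses a point at which the network is nonlinear at all scales. A smooth network has no such point, so it would need a different mechanism.

## References

- [AB01] E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS 2001.
- [ABMM18] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR 2018.
- [BB23] M. Blanc, O. Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723.
- [BBKT01] V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. J. Comput. Syst. Sci. 62, 2001.
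- [BC04] C. Bonatti, S. Crovisier. Récurrence et généricité. Invent. Math. 158, 2004.
- [BCW26] O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.
- [Bla26] M. Blanc. PSPACE-completeness of the reachability relation of robust dynamical systems. arXiv:2610.26206.
- [CR24] J. Cotler, S. Rezchikov. Computational dynamical systems. arXiv:2409.12179.
- [ET96] C. Enz, G. Temes. Circuit techniques for reducing the effects of op-amp imperfections. Proc. IEEE 84, 1996.
- [Frä99] M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. CSL 1999.
- [GCB08] D. Graça, M. Campagnolo, J. Buescu. Computability with polynomial differential equations. Adv. Appl. Math. 40, 2008.
- [GZ23] D. Graça, N. Zhong. Robust non-computability of dynamical systems and computability of robust dynamical systems. arXiv:2305.14448.
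- [KCG94] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. Theor. Comput. Sci. 132, 1994.
- [McS34] E. McShane. Extension of range of functions. Bull. Amer. Math. Soc. 40, 1934.
- [Pug67] C. Pugh. The closing lemma. Amer. J. Math. 89, 1967.
- [Sol26] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
- [SS95] H. Siegelmann, E. Sontag. On the computational power of neural nets. J. Comput. Syst. Sci. 50, 1995.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
- [vEB97] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Dekker, 1997.
- [Wur26] A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768.

## A The network of Theorem 1

Suppose a ReLU network computes $f$. Replacing each bias $\beta$ by the term $\beta r$ gives a network that computes $rf(\cdot/r)$ for $r>0$. Thus $\Phi$ and $\sigma$ are computed by fixed networks. The parameter $\vartheta$ occurs only in the neuron $\operatorname{ReLU}(\vartheta\operatorname{ReLU}(r))$, which supplies the last coordinate of $rG_2$.

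For each of the 257 frames $F$, put $z=F^{-1}x$ and
$$g_F(x)=\operatorname{ReLU}(5r-|z|).$$
This function is at least $r$ on $F\mathcal C$ and vanishes outside $F\mathcal C'$.

Let $f_F(x)$ be the right-hand side of (4) for the frame $F$. There is an integer $C$, independent of $\vartheta\in[0,1]$, with $|f_F(x)|\le Cr$ on $F\mathcal C$. For the frames $F_j$ this follows from homogeneity and compactness, and for $F_*$ it is immediate.

Clip each coordinate of $f_F(x)$ to $[-Cg_F(x),Cg_F(x)]$, sum over the frames, and clip the sum to $[-C,C]^8$. The cones $F\mathcal C'$ are disjoint, so the resulting network satisfies (4). Its architecture is fixed and its weights are uniformly bounded. Its Lipschitz constant is therefore bounded uniformly in $\vartheta$.

## B The network of Theorem 4

Let $B$ be a power of two with $B\ge Q+k+1$, and use $[-B,B]^4$ as the clamping cube. The network first clips its input to $[-2B,2B]^7$. This does not affect any trajectory considered in Section 5.

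**Distances.** On a bounded interval, $\operatorname{dist}(x,2^{-\ell}\mathbb Z)$ is computed at constant width and depth $O(\ell+1)$ by repeated folding, as in [Tel16]. Start from $a=|x|$. Replace $a$ by $|a-2^i|$ for decreasing powers $2^i$ down to $2^{-\ell}$, and return $\min\{a,2^{-\ell}-a\}$. Each fold preserves the distance to $2^{-\ell}\mathbb Z$.

For a fixed level and state, the union of the sets $S_c$ is a Cartesian product, and so is the union of the sets $U_c$. Hence $D,D_0,D_1$ are minima of $O(n')$ maxima of one-dimensional distances, each of which can be computed at constant width. All three functions are 1-Lipschitz.

**The displacement.** For a level $\ell$, put $\zeta=2^\ell X$. Let $\phi_\ell(\zeta)$ consist of the following features:

- the coordinates $\zeta_3,\zeta_4,\zeta_5$;
- for $i=1,2$, the wave $\operatorname{dist}(\zeta_i+\frac14,\mathbb Z)-\frac14$, which equals the signed offset from the nearest integer whenever that offset has modulus at most $1/4$;
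- if $\ell=n$, the numbers $\zeta_i$ and $K-1-\zeta_i$, clipped to $[0,1]$, for $i=1,2$;
- if $\ell=n$, a $2k$-Lipschitz CPAM of $\zeta_1$ that, within $1/10$ of each integer, equals the tile prescribed for that column, or $0$ if there is none.

The last feature has $O(|w|+1)$ breakpoints. It is computed at constant width by adding one hinge at a time.

On the sets $U_c$ of level $\ell$, the features lie in finitely many disjoint closed boxes, and the box determines the walker's move. On each box, the required displacement multiplied by $2^\ell$ is an affine function of the features: it cancels the offsets and adds the move. Extend these functions to a bounded CPAM $W_\ell$ that vanishes when $|\zeta_3-1|\ge1/4$. Only finitely many different maps $W_\ell$ are needed, and they depend only on the tile set. Put
$$V(X)=\sum_{\ell=0}^{n'}2^{-\ell}\,W_\ell\bigl(\phi_\ell(2^\ell X)\bigr).$$
The summands are uniformly Lipschitz and are supported in the disjoint slabs $|2^\ell y-1|\le1/4$. This gives the three required properties of $V$.

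**Assembly.** Process the levels one after another, carrying $X$, the running sum and the three running minima. The width is an absolute constant, the depth is $O(n'^2+|w|)$, and the weights have polynomial bit length. Since $A$ is an absolute constant, the range and Lipschitz constant of the network are bounded by absolute constants.
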